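# Power and efficiency of fast cycles with anisotropic thermal fluctuations and bounded stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped particle whose coordinates are coupled to heat baths of different temperatures can deliver work to a time-periodic potential. We determine how much, in any dimension $n\ge2$, when the potential is smooth, of arbitrary shape and of stiffness at most $K$, and the periodic state is not prescribed. Let $s=Kt_f/\gamma$, where $t_f$ is the period and $\gamma$ the friction coefficient. For all $s$, the maximal work per cycle is of order $\min(s,s^2)$, with constants that depend on the dimension and the temperatures. For two baths, the best thermal efficiency is asymptotic to $\frac s4\frac{T_h-T_c}{T_c}$ as $s\to0$, among cycles that deliver at least $k_BT_hs^{\alpha}$ with $2<\alpha<13/6$. For small $s$, this class contains all cycles that operate at a fixed fraction of maximal power. At every period, the efficiency $(T_h-T_c)/(T_h+4T_c/s)$ can be approached with power of maximal order. In the engines that approach these limits, a static ratchet lifts the particle and a travelling wave lowers it.

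## I. Introduction

Carnot's bound contains no time scale, and estimating the price of running an engine quickly is a central task of stochastic thermodynamics [1]. The question is especially natural for the Brownian gyrator [2]. This system touches both baths at once, so the only clock is that of the controlling potential.

Movilla Miangolarra, Taghvaei, Chen and Georgiou [3], building on [4], posed the problem of maximizing the work of such an engine over all closed curves of probability densities. On two-dimensional families of densities they reduced it to an isoperimetric problem, and found a threshold period below which no work is produced. The Gaussian analysis was extended in [5]. Zhao and Xu [6] recently proved the sharp threshold conjectured in [4], and showed that travelling ripples in the potential remove the threshold. They also treated a prescribed current-carrying stationary initial density, with pointwise bounds on the force and its gradient. There the optimal power is of order $t_f^4$. General trade-offs between power and efficiency [7], [8] allow arbitrary states, but do not identify a loss caused by a short period.

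Here we optimize over the potential and the state together. Some constraint is necessary, since power is otherwise unbounded [6], [9]. Our only quantitative constraint is $-KI\preceq\nabla^2U\preceq KI$. Let $s=Kt_f/\gamma$, and let $T_h$ be the highest temperature. We prove that the maximal work per cycle satisfies
$$W^*\asymp k_BT_h\min(s,s^2)\qquad\text{for all }s>0,$$
with constants depending on the dimension and the temperature ratio. Thus the maximal power of fast cycles is of *first* order in the period.

We also prove that, for $s\le1$, the work $W$ and entropy production $S$ of every cycle obey
$$W\le\frac s4\,T_hS+Ck_BT_h\,s^{13/6},$$
and that the constant $1/4$ cannot be lowered. The remainder is negligible when the power is comparable to the maximum. For such engines with two baths, this gives the sharp speed limit
$$\eta\le(1+o(1))\,\frac{Kt_f}{4\gamma}\,\frac{T_h-T_c}{T_c}\qquad(t_f\to0).$$
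Here $\eta$ is work divided by the heat drawn from the hot bath. Unlike the ratio of work to quasi-static work used in [3], it accounts for the heat that leaks between the baths.

The matching engine combines two known mechanisms. Its pump is a planar version of the Büttiker–Landauer motor [10], [11], related to the two-temperature channels of [12]. Its turbine is a travelling wave, as in [6], but strong enough to trap the particle, as in [13].

## II. Preliminaries on periodic averaging

Fix $s>0$ and a diagonal matrix $T$ with entries $T_i\in[\theta,1]$, where $\theta>0$. We consider functions of $(t,x)\in\mathbb R\times\mathbb R^n$ that are $s$-periodic in $t$. A bar denotes the time average at fixed $x$, the operator $\nabla$ acts on $x$, and $\Delta_T=\sum_iT_i\partial_i^2$. Through Section IV, $C$ denotes constants depending only on $n$ and $\theta$.

The operator
$$\mathcal If(t,x)=\int_0^s\Big(\frac hs-\frac12\Big)f(t+h,x)\,dh$$
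annihilates time-independent functions. For any norm on the values of $f$, it satisfies
$$\partial_t\mathcal If=f-\bar f,\qquad\overline{\mathcal If}=0,\qquad\sup|\mathcal If|\le\frac s4\sup|f|.\tag{1}$$

We also need to invert $\partial_t+\Delta_T$. Let $f$ and all its derivatives be bounded, with $\bar f=0$. Put $f_1=\mathcal If$, $f_2=\mathcal If_1$ and $H_h=e^{h\Delta_T}$, and define
$$\mathcal Rf(t)=-\int_0^sH_hf(t+h)\,dh+H_sf_1(t)-\Delta_TH_sf_2(t)-\int_s^\infty\Delta_T^2H_hf_2(t+h)\,dh.$$
We have $(\partial_t+\Delta_T)H_hf(t+h)=\partial_h[H_hf(t+h)]$, and $\sup|\nabla^kH_hf|\le Ch^{-k/2}\sup|f|$ for $k\le5$. Applying these facts to each term gives
$$(\partial_t+\Delta_T)\mathcal Rf=f,\quad\overline{\mathcal Rf}=0,\quad|\mathcal Rf|\le Cs\sup|f|,\quad|\nabla\mathcal Rf|\le C\sqrt s\sup|f|.\tag{2}$$
Moreover, $\mathcal R$ commutes with derivatives.

## III. Stochastic thermodynamic model

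As in [3], the dynamics are
$$\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT}\,dB_t,\qquad T=\operatorname{diag}(T_1,\dots,T_n).$$
We assume that $n\ge2$, that $T_1=T_h$ is the largest temperature, that $T_2=T_c$ is the smallest, and that $\theta:=T_c/T_h\in(0,1)$. The density $p$ of $X_t$ solves
$$\partial_tp+\nabla\cdot(pv)=0,\qquad\gamma v=-\nabla U-k_BT\nabla\log p.\tag{3}$$

A **$K$-cycle** is a $t_f$-periodic solution $(U,p)$ of (3) in which $U$ is smooth and
$$-KI\preceq\nabla^2U(t,x)\preceq KI\qquad\text{for all }t,x.$$
We also require that each derivative of $\nabla^2U$ be bounded, and that $p$ be a probability density with finite moments of all orders. These two requirements are qualitative, and none of our constants depends on them. They ensure that $p$ is smooth and positive, with $\partial_x^kp/p\in L^m(p)$ for every multi-index $k$ and every $m<\infty$, uniformly in $t$. This follows from Malliavin's integration by parts formula over one period [14, Ch. 2], and it justifies the integrations by parts below.

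The work output and the heat drawn from bath $i$ during one cycle are
$$W=-\int_0^{t_f}\!\!\int\partial_tU\,p\,dx\,dt,\qquad Q_i=\int_0^{t_f}\!\!\int\partial_iU\,v_i\,p\,dx\,dt.$$
Periodicity of the energy and the entropy gives the two laws,
$$W=\sum_iQ_i,\qquad S:=-\sum_i\frac{Q_i}{T_i}=\gamma\int_0^{t_f}\!\!\int v\cdot T^{-1}v\;p\,dx\,dt.\tag{4}$$

**Problem III.1.** Determine the supremum $W^*$ of $W$ over all $K$-cycles of period $t_f$, and the entropy production needed to deliver work of that order.

The substitution $(t,x)\mapsto(\lambda^2t,\lambda x)$ multiplies the stiffness by $\lambda^2$, divides the period by $\lambda^2$, and preserves $W$ and $Q_i$. Hence $K$, $t_f$ and $\gamma$ enter only through $s=Kt_f/\gamma$.

## IV. Limits on fast cyclic processes

Choose units with $\gamma=k_B=K=T_h=1$, so that the period is $s$. Write $u=\log p$ and
$$\langle f\rangle=\frac1s\int_0^s\!\!\int fp\,dx\,dt,\qquad\|f\|_m=\langle|f|^m\rangle^{1/m},\qquad[f]=\frac1s\int_0^s\!\!\int|f|\,dx\,dt.$$
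For periodic $f$ we have
$$\langle\partial_tf\rangle=-\langle v\cdot\nabla f\rangle,\qquad\langle\partial_if\rangle=-\langle f\,\partial_iu\rangle.\tag{5}$$
We seek upper bounds on the power $P=W/s$, so we may assume $P\ge0$.

### A. A priori estimates

The Fisher information evolves according to
$$\frac d{dt}\int|\nabla u|^2p=-\int v\cdot\nabla\big(2\Delta u+|\nabla u|^2\big)\,p=2\sum_{i,j}\int\partial_iv_j\,\partial_{ij}u\;p.$$
Average over a period and insert $\partial_iv_j=-\partial_{ij}U-T_j\partial_{ij}u$. This gives
$$\sum_{i,j}T_j\langle(\partial_{ij}u)^2\rangle=-\sum_{i,j}\langle\partial_{ij}U\,\partial_{ij}u\rangle,$$
and hence $\|\nabla^2u\|_2\le C$. Next, by (5),
$$\|\nabla u\|_4^4=-\big\langle\nabla\cdot(|\nabla u|^2\nabla u)\big\rangle\le C\|\nabla u\|_4^2\,\|\nabla^2u\|_2.$$
Finally,
$$0\le P=\langle v\cdot\nabla U\rangle=-\langle v\cdot T\nabla u\rangle-\|v\|_2^2.$$
Together these yield, for every $s$,
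$$\|\nabla^2u\|_2+\|\nabla u\|_4+\|v\|_2+\|\nabla U\|_2+P\le C.\tag{6}$$

From now on let $s\le1$, and put $\tilde p=p-\bar p$. Since $\partial_tp=-p(\nabla\cdot v+v\cdot\nabla u)$, estimate (6) bounds $[\partial_tp]$. It also bounds $[\nabla^2p]$, and hence $[\nabla^2\tilde p]$. Using the inequality $[\partial_if]\le\frac2h[f]+\frac h2[\partial_i^2f]$ with $h=\sqrt s$, we obtain
$$[\partial_tp]\le C,\qquad[\tilde p]\le Cs,\qquad[\nabla\tilde p]\le C\sqrt s.\tag{7}$$

Define
$$V=U-\bar U,\qquad a=\nabla\bar U,\qquad A=\mathcal IU=\mathcal IV.$$
By (1), $\partial_tA=V$, and $\nabla^2A$ has zero time average and operator norm at most $s/4$.

By the Benamou–Brenier formula [15], any two states of the cycle are within 2-Wasserstein distance $s\|v\|_2$. Therefore, shifting the time argument of a periodic field that is $\Lambda$-Lipschitz in $x$ changes its norm $\|\cdot\|_2$ by at most $\Lambda s\|v\|_2$. The fields $a$ and $\nabla A$ are integrals of time shifts of $\nabla U$ and $\nabla V$, respectively. Thus
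$$\|a\|_2\le C,\qquad\|\nabla A\|_2\le Cs\big(\|\nabla V\|_2+s\big).\tag{8}$$

### B. A formula for the power

Averaging in time alone is not enough, because ripples of wavelength below $\sqrt s$ equilibrate within one period. We remove them with the corrector of Section II. Set
$$M=\mathcal R\nabla^2V,\qquad F=V-\operatorname{Tr}(TM),\qquad y=\nabla\operatorname{Tr}(TM),\qquad E=\|\nabla F\|_2.$$
By (2), $\bar M=0$, $|M|\le Cs$ and $|y|\le C\sqrt s$. In particular,
$$\|\nabla V\|_2\le E+C\sqrt s.\tag{9}$$
The tensor $\partial_kM_{ij}$ is symmetric in all three indices. Consequently,
$$y_j=\sum_iT_i\,\partial_iM_{ij},\qquad\nabla^2F=\partial_tM,\qquad(\partial_t+\Delta_T)F=\partial_tU.$$
The last identity and (5) give $P=-\langle\nabla U\cdot\nabla F\rangle$. Since $\nabla U=a+\nabla V$ and $\nabla V=\nabla F+y$, this becomes
$$P=-\langle a\cdot\nabla V\rangle+\langle a\cdot y\rangle-\langle y\cdot\nabla F\rangle-E^2.\tag{10}$$

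For the first term, write $a\cdot\nabla V=\partial_t(a\cdot\nabla A)$ and use (5). Then substitute $v=-a-T\nabla u-\nabla V$ and apply (6), (8) and (9):
$$\begin{aligned}-\langle a\cdot\nabla V\rangle&=\langle v\cdot\nabla^2A\,a\rangle+\langle v\cdot\nabla^2\bar U\,\nabla A\rangle\\&\le-\big\langle(a+T\nabla u)\cdot\nabla^2A\,a\big\rangle+Cs(E+\sqrt s).\end{aligned}$$

For the second term, integration by parts gives
$$\langle a\cdot y\rangle=-\big\langle\operatorname{Tr}(TM\nabla^2\bar U)\big\rangle-\langle T\nabla u\cdot Ma\rangle.$$
The trace is bounded by $Cs$ and has zero time average. We may therefore replace $p$ by $\tilde p$ in its mean, which is $O(s^2)$ by (7).

For the third term, integrate by parts and use $\nabla^2F=\partial_tM$:
$$-\langle y\cdot\nabla F\rangle=\tfrac12\big\langle\partial_t\operatorname{Tr}(TM^2)\big\rangle+\langle T\nabla u\cdot M\nabla F\rangle\le Cs^2[\partial_tp]+CsE.$$

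Inserting these three estimates in (10) gives
$$P\le-\langle a\cdot\nabla^2A\,a\rangle-\big\langle T\nabla u\cdot(\nabla^2A+M)a\big\rangle+CsE-E^2+Cs^{3/2}.\tag{11}$$

### C. Where the work is produced

We split the two averages in (11) according to the time-independent set
$$\Omega=\{x:|a(x)|>s^{-1/3}\}.$$

Outside $\Omega$, we use that $\nabla^2A$ and $M$ have zero time average. This lets us replace $p$ by $\tilde p$ in the first average, and $p\nabla u=\nabla p$ by $\nabla\tilde p$ in the second. By (7), the contribution is at most
$$Cs\big(s^{-2/3}[\tilde p]+s^{-1/3}[\nabla\tilde p]\big)\le Cs^{7/6}.$$

For the part inside $\Omega$, Chebyshev's inequality and (8) give $\langle1_\Omega\rangle\le Cs^{2/3}$. Hence
$$\|1_\Omega\nabla u\|_2\le\|\nabla u\|_4\,\langle1_\Omega\rangle^{1/4}\le Cs^{1/6},$$
and the second average again contributes at most $Cs^{7/6}$. The first contributes at most $\frac s4\|1_\Omega a\|_2^2$. Since $a+v=-T\nabla u-\nabla V$,
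$$\|1_\Omega a\|_2^2-\|1_\Omega v\|_2^2\le\big(\|a\|_2+\|v\|_2\big)\|1_\Omega(a+v)\|_2\le C(s^{1/6}+E).$$
Finally, $CsE-E^2\le C^2s^2/4$. We conclude that
$$P\le\frac s4\big\langle1_\Omega|v|^2\big\rangle+Cs^{7/6}.\tag{12}$$

By (4), $s\langle|v|^2\rangle\le S$. Also, (6) and (12) give $P\le C\min(1,s)$ for all $s$. Restoring units, we have proved the following.

**Theorem IV.1.** *There is a constant $C=C(n,\theta)$ such that every $K$-cycle satisfies $W\le Ck_BT_h\min(s,s^2)$. If $s\le1$, it also satisfies*
$$W\le\frac s4\,T_hS+Ck_BT_h\,s^{13/6}.\tag{13}$$

**Remark IV.1.** By (12), power of order $s$ requires dissipation at a rate of order one on a set of vanishing probability, where the force is very large. This is impossible under a fixed pointwise bound on the force, which accounts for the different order found in [6]. A bound on the mean squared force, on the other hand, holds automatically by (6).

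## V. The example of a pump and a turbine

Remark IV.1 suggests a design in which the particle climbs slowly for most of the time and then descends a steep slope.

Take $n=2$, $\gamma=k_B=1$ and $T=\operatorname{diag}(1,\theta)$, and fix $0<\varepsilon<1/10$. We no longer normalize the stiffness. By scaling, it suffices to find one bound $K_0=K_0(\varepsilon,\theta)$ and construct a $K_0$-cycle for each period $t_f=s/K_0$.

### A. Straight channels

Let $(\sigma,z)$ be orthonormal coordinates in the plane. A *channel* of slope $g$ is a potential
$$U=\tfrac12z^2+g\sigma+\varphi(\xi,z),\qquad\xi=\sigma-ct,$$
where $\varphi$ is smooth and periodic in $\xi$, with bounded derivatives of every positive order.

The pair $(\xi,z)$ is a confined, nondegenerate diffusion on a cylinder. It has a unique stationary law, and every probability measure that annihilates its generator on $C_c^\infty$ is that law [16, Thm. 4.9.17]. With $\mathbb E$ denoting the stationary mean, define
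$$\nu=-\mathbb E\,\partial_\sigma U,\qquad\mathcal P=-\mathbb E\,\partial_tU,$$
$$j_h=\mathbb E\big[\partial_1^2U-(\partial_1U)^2\big],\qquad j_c=\mathbb E\big[(\partial_2U)^2-\theta\,\partial_2^2U\big].$$
These are the mean velocity, the power, the heat current from the hot bath and the heat current into the cold bath. Applying the generator to $U-g\sigma$ gives
$$j_h=j_c+\mathcal P+g\nu.\tag{14}$$

We call the channel *empty* if $\varphi=0$. In that case $\nu=-g$. Also, $j_c=0$ if the empty channel is horizontal, and $j_c=g^2$ if it is vertical.

### B. The pump

Let $\sigma=(x_1+x_2)/\sqrt2$, $z=(x_2-x_1)/\sqrt2$ and $e=\nabla\sigma$. We work on the cylinder $\mathbb R^2/\mathbb Z(2,2)$. It contains the staircase $D$ of unit width formed by the rectangles $[0,3]\times[0,1]$ and $[2,3]\times[0,3]$.

The density $e^{x_2-x_1}$ is single-valued on the cylinder and carries no current in the potential $x_1-\theta x_2$. That potential rises along $e$ with slope $g_0=(1-\theta)/\sqrt2$. We first confine this density to $D$ with an arbitrarily small heat leak.

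Let $d$ be the distance to the complement of $D$, and let $d_1\ge d$ be the distance to the vertical edges of $D$. For $\Lambda>1$ define
$$\mu(\varrho)=\min\big\{1,\,(1+\Lambda^{-1}\log8\varrho)_+\big\},\qquad\omega=2\log\mu,$$
$$\hat q=e^{x_2-x_1}\mu(d)^2,\qquad\hat\Phi=x_1-\theta x_2-\theta\,\omega(d)-(1-\theta)\,\omega(d_1).$$
Almost everywhere on $\{\hat q>0\}$,
$$\nabla\hat\Phi+T\nabla\log\hat q=(1-\theta)\big(\partial_1[\omega(d)-\omega(d_1)],\;-\partial_2\omega(d_1)\big).\tag{15}$$
There are two cases.

- Where $d=d_1$, the first component vanishes. The second vanishes unless the nearest boundary point is a corner.
- Where $d<d_1$, we have $\partial_1d=0$, so (15) equals $-(1-\theta)\nabla\omega(d_1)$. This vanishes unless $d_1\le1/8$, in which case the point is within distance $d_1$ of two adjacent edges.

Thus (15) is bounded by $|\omega'(d_1)|$. It vanishes unless the distance to the nearest corner lies in $[d_1,\sqrt2\,d_1]$. Since $\mu(d)\le\mu(d_1)$ and $\mu\omega'=2\mu'$, polar coordinates at the four corners give
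$$\int\hat q\,\big|\nabla\hat\Phi+T\nabla\log\hat q\big|^2\le\frac C{\Lambda^2}\int_{e^{-\Lambda}/8}^{1/4}\frac{d\varrho}\varrho\le\frac{C'}\Lambda.$$

Next we regularize in three steps, each of which increases this integral by an arbitrarily small amount.

1. In $\hat\Phi$, replace $\omega$ by $\max(\omega,-m)$ with $m$ large. The resulting function $\Phi$ is Lipschitz. Dominated convergence applies because $\mu'$ is bounded.
2. Mollify the compactly supported Lipschitz function $\psi=\sqrt{\hat q}$. The integral equals $\int|\psi\nabla\Phi+2T\nabla\psi|^2$, which is continuous on $H^1$.
3. Add to $\psi^2$ a small multiple of the probability density $q_0\propto e^{-z^2/(1+\theta)}$. The integral is convex and homogeneous of degree one in the density, hence subadditive.

After normalization we obtain, for any $\delta>0$, a smooth positive probability density $q$ with
$$\int q\,\big|\nabla\Phi+T\nabla\log q\big|^2\le\delta.\tag{16}$$
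It is proportional to $q_0$ outside a compact set. On $\{d\ge1/4\}$ it is bounded below independently of $\delta$. The function $\Phi-g_0\sigma$ is single-valued on the cylinder.

We now find channels that have exactly these stationary states. For $\lambda\in[0,1]$ let $q_\lambda=(1-\lambda)q_0+\lambda q$. Let $\Pi_\lambda$ be the projection in $L^2(q_\lambda)$ onto the orthogonal complement of the gradients of single-valued functions. For $g\in\mathbb R$ decompose
$$b:=-ge-z\nabla z-T\nabla\log q_\lambda=\nabla\varphi+v,\qquad v=\Pi_\lambda b,\qquad\int\varphi\,q_0=0.$$
Then $q_\lambda$ is stationary for $z^2/2+g\sigma+\varphi$, with current $q_\lambda v$. For $\lambda=0$ we get $\varphi=0$.

This potential has the regularity required of a channel. Indeed, $q_\lambda$ is comparable to $q_0$, so the Poincaré inequality and elliptic regularity show that $\varphi\in H^1(q_0)$ is smooth, jointly with $(\lambda,g)$. Outside a fixed compact set, $b$ is parallel to $e$ and depends only on $z$. Hence $\mathcal G\varphi$ is supported in that compact set, where $\mathcal G=\Delta-\frac{2z}{1+\theta}\partial_z$, and
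$$\varphi=-\int_0^\infty e^{h\mathcal G}(\mathcal G\varphi)\,dh.$$
Every spatial derivative of the integrand decays exponentially in the supremum norm. For $\partial_z$, this follows from $\partial_ze^{h\mathcal G}=e^{-2h/(1+\theta)}e^{h\mathcal G}\partial_z$. For $\partial_\sigma$, it follows from the decay of the heat flow on a circle. So $\nabla\varphi$ and all its derivatives, including those in $(\lambda,g)$, are bounded, locally uniformly in the parameters.

The velocity $\nu=\int v\cdot e\;q_\lambda$ is affine in $g$, with derivative $-\kappa_\lambda$, where
$$\kappa_\lambda=\int|\Pi_\lambda e|^2q_\lambda=\min_\phi\int|e+\nabla\phi|^2q_\lambda>0.$$
Moreover, $\kappa_1$ is bounded below independently of $\delta$. To see this, translate the centre line of $D$ by $(h,-h)$ with $|h|\le1/4$. These curves lie in $\{d\ge1/4\}$, and $e+\nabla\phi$ has circulation $2\sqrt2$ along each of them. The Cauchy–Schwarz inequality gives the lower bound.

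We may therefore choose $\delta\le\varepsilon^2g_0^2\kappa_1/4$. Take $\lambda=1$ and $g=g_*:=(1-\varepsilon)g_0$. Then
$$v=-\Pi_1(\nabla\Phi+T\nabla\log q)+\varepsilon g_0\,\Pi_1e.$$
By (16),
$$\nu\ge\tfrac12\varepsilon g_0\kappa_1>0,\qquad\int|v|^2q\le\tfrac94\varepsilon^2g_0^2\kappa_1\le9\varepsilon g_*\nu.$$
The entropy balance reads $j_c/\theta-j_h=\int v\cdot T^{-1}v\;q$. Combining it with (14), where $\mathcal P=0$, gives
$$\frac{1-\theta}\theta\,\frac{j_c}\nu\le\Big(1+\frac{9\varepsilon}\theta\Big)g_*.\tag{17}$$

Finally, we can prescribe $\nu$ as any positive smooth function of $\lambda$ and solve for $g$. This proves the following.

**Proposition V.1.** *There is a static diagonal channel of slope $g_*>0$ that satisfies (17). It is joined to the empty channel of slope $-\varepsilon g_*$ by a smooth family of static channels, all with $\nu>0$.*

### C. The turbine

Let $K_0\ge2$ and $t_f=s/K_0$. Choose a smooth 1-periodic function $w_0$ with
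$$|w_0''|\le1-\varepsilon/2,\qquad|w_0'|\le(1-\varepsilon)/4,$$
such that $w_0'=(1-\varepsilon)/4$ on an interval. A clipped and smoothed triangular wave serves as $w_0'$.

For a speed $c\ge8g_*$, put
$$l=ct_f,\qquad w(\xi)=K_0l^2w_0(\xi/l),\qquad f=\max w'=\frac{(1-\varepsilon)sc}4,\qquad R=c+f.$$
For $\beta\in[0,1]$, consider the horizontal channel with
$$\varphi=\beta\,w(\sigma-ct),\qquad g=-(1-\beta)\varepsilon g_*-\beta R.$$
It is $t_f$-periodic in time. The cold coordinate is in equilibrium, and $R-w'\ge c$. Therefore
$$j_c=0,\qquad\nu\ge(1-\beta)\varepsilon g_*+\beta c\ge\varepsilon g_*,\qquad|\mathcal P|\le f\nu.\tag{18}$$

For $\beta=1$ the phase obeys $d\xi=(f-w')\,dt+\sqrt2\,dB$. We have $\mathcal P=c\,\mathbb Ew'$ and $\nu=R-\mathbb Ew'$.

Let $\chi$ be smooth and 1-periodic, with mean one, and supported where $w_0'$ is maximal. Apply stationarity to a primitive of $1-\chi(\xi/l)$, which is periodic. Since $(f-w')\chi(\xi/l)=0$, we get
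$$0\le f-\mathbb Ew'=l^{-1}\,\mathbb E\,\chi'(\xi/l)\le l^{-1}\sup|\chi'|.$$
Thus, as $c\to\infty$,
$$\frac{\mathcal P}{R\nu}\longrightarrow\frac{(1-\varepsilon)s}{4+(1-\varepsilon)s}.$$

**Proposition V.2.** *For $\beta=1$ and all sufficiently large $c$,*
$$\frac{\mathcal P}\nu\ge(1-\varepsilon)\frac s{4+s}\,R.$$

### D. Closing the loop

Let $\Gamma$ be a smooth convex curve around the origin, parametrized by arclength $r$. We take it to be a right isosceles triangle whose corners are rounded in a fixed way. Its straight diagonal part has direction $e$ and length $L+2$. For large $L$, its horizontal and vertical parts have lengths in $[L/2,L]$.

Assign to each point of $\Gamma$ a channel tangent to $\Gamma$, as follows.

- On the middle part of the diagonal, of length $L$, use the pump.
- On the two remaining unit pieces of the diagonal, use the family of Proposition V.1, held constant near the endpoints.
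- Everywhere else, use the empty channel of slope $-\varepsilon g_*$.

The corners and the unit pieces make contributions independent of $L$ to the integrals below. By (17), we can fix $L$ so large that
$$(1-3\varepsilon)g_*L\le\mathcal H:=\oint g\,dr\le g_*L,\qquad\frac{1-\theta}\theta\oint\frac{j_c}\nu\,dr\le\Big(1+\frac{11\varepsilon}\theta\Big)g_*L.\tag{19}$$
Put $t_0=\oint dr/\nu$.

Choose a smooth function $\Psi$ that equals $\frac12\operatorname{dist}(x,\Gamma)^2$ near $\Gamma$, equals $\text{const}-\frac12|x|^2$ near the origin, and equals $\frac12|x|^2$ near infinity. Interpolating monotonically along rays, we arrange that it has no critical points outside $\Gamma\cup\{0\}$. Let
$$K_0=2+\sup\|\nabla^2\Psi\|+\sup\|\nabla^2\varphi\|,$$
where the last supremum runs over the channels assigned so far. The numbers $\mathcal H$, $t_0$ and $K_0$ do not depend on $s$.

Now let $s>0$ be given, and fix $c$ as in Proposition V.2. On the horizontal part of $\Gamma$, insert the turbine with a smooth, compactly supported profile $\beta(r)\in[0,1]$ satisfying
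$$\int\beta\,dr=\frac{\mathcal H}{R-\varepsilon g_*}\le\frac L7.$$
Take $\beta$ sufficiently close to the indicator of an interval. By (18) and Proposition V.2, the new assignment satisfies
$$\oint g\,dr=0,\qquad\oint\frac{dr}\nu\le t_0,\qquad\oint\frac{\mathcal P}\nu\,dr\ge(1-2\varepsilon)\frac s{4+s}\,\mathcal H.\tag{20}$$
The bound on $\oint j_c/\nu\,dr$ in (19) is unchanged. Write $\varphi_r(t,\sigma,z)$ for the periodic part of the channel at $r$, and let $G$ be a primitive of $g$ on $\Gamma$.

We realize all these channels in one potential by dilating the loop. Let $\sigma$ and $z$ now denote arclength along $N\Gamma$ and signed distance from it, with the sign matching that of the pump. Put $r=\sigma/N$ and
$$U_N(t,x)=\Psi_N(x)+\zeta(z/N)\big[NG(r)+\varphi_r(t,\sigma,z)\big],\qquad\Psi_N(x)=N^2\Psi(x/N).$$
Here $\zeta$ is a smooth cutoff with values in $[0,1]$ that equals one near zero. Its support is so small that $\Psi_N=z^2/2$ on the resulting tube. From here on, constants may depend on everything except $N$.

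Since $\varphi_r$ and its $r$-derivatives are $O(1+|z|)$, we have
$$|\nabla U_N-\nabla\Psi_N|\le C,\qquad\nabla^2U_N=\nabla^2\Psi(x/N)+\zeta\,\nabla^2_{\sigma,z}\varphi_r+O(1/N).$$
At the turbine, the leading part of the Hessian is $\operatorname{diag}(\zeta\beta w'',1)$. Thus $U_N$ has stiffness at most $K_0$ for large $N$. It equals $|x|^2/2$ outside a compact set, so it has a periodic state with all moments finite [17, Ch. 3]. This defines a $K_0$-cycle.

It remains to compute the work and heat of this cycle as $N\to\infty$. We use a standard averaging argument. It rests on the identity $\langle\mathcal L\phi\rangle=0$ for periodic $\phi$, where $\mathcal L=\partial_t+\Delta_T-\nabla U_N\cdot\nabla$ and the brackets denote the average over the cycle.

*Concentration near the loop.* Taking $\phi=\Psi_N$ gives $\langle|\nabla\Psi_N|^2\rangle\le C$. For any fixed $\varrho>0$, the set at distance at least $\varrho N$ from $N\Gamma\cup\{0\}$ therefore has probability $O(N^{-2})$.

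To treat the origin, take $\varrho$ small and $\phi=N^2h(x/N)$. Here $h$ is radial and nondecreasing, equals $|x|^2/2$ for $|x|\le\varrho$, and is constant for $|x|\ge2\varrho$. Then $\mathcal L\phi\ge1$ on the ball $|x|\le\varrho N$, and $\mathcal L\phi\ge-C$ on the surrounding annulus. So the ball also has probability $O(N^{-2})$.

Since $|\nabla\Psi_N|=|z|$ in the tube, the laws of $(r,\xi,z)$ are tight. The phase $\xi\in\mathbb R/\mathbb Z$ is defined as $\sigma/(2\sqrt2)$ on the diagonal, as $(\sigma-ct)/l$ on the horizontal part, and as zero elsewhere.

*Local states.* Let $m(dr)\,\mu_r(d\xi,dz)$ be a limit point of these laws. Use test functions $h(r)\phi(\xi,z)$ with $\phi\in C_c^\infty$ and $h$ supported inside the diagonal or the horizontal part. In the limit, $\mu_r$ annihilates the generator of the channel at $r$ for $m$-almost every such $r$. It is therefore the stationary law of that channel. Where the channel is empty, only the law of $z$ matters, and test functions $h(r)\phi(z)$ identify it in the same way.

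*Conservation of flux.* Take $\phi=Nh(r)\zeta(z/N)$ with $h\in C^\infty(\Gamma)$. Then
$$\mathcal L\phi=-h'\zeta\,\nabla U_N\cdot\nabla\sigma-h\zeta'\,\nabla U_N\cdot\nabla z+O(1/N).$$
The second term is $O(N)$ and is supported on a set of probability $O(N^{-2})$. The first is bounded, because $\nabla\Psi_N\cdot\nabla\sigma=0$. Passing to the limit gives $\int h'\nu\,dm=0$ for every $h$. Since $\nu>0$, it follows that
$$m(dr)=J\,\frac{dr}{\nu(r)},\qquad J=\Big(\oint\frac{dr}\nu\Big)^{-1}\ge\frac1{t_0}.$$

*Work and heat.* The function $-\partial_tU_N$ is bounded uniformly in $N$. The function $\partial_1^2U_N-(\partial_1U_N)^2$, whose average is $Q_1/t_f$, is bounded above by $K_0$. Both converge to the corresponding channel expressions, uniformly for bounded $z$. Hence
$$\lim_{N\to\infty}\frac W{t_f}=J\oint\frac{\mathcal P}\nu\,dr,\qquad\limsup_{N\to\infty}\frac{Q_1}{t_f}\le J\oint\frac{j_h}\nu\,dr=J\oint\frac{j_c+\mathcal P}\nu\,dr.$$
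The last equality uses (14) and $\oint g\,dr=0$.

By (4), $W+S=\frac{1-\theta}\theta(Q_1-W)$. With (19) and (20), this gives
$$\lim_{N\to\infty}W\ge\frac{(1-2\varepsilon)\mathcal H}{K_0t_0}\,\frac{s^2}{4+s},\qquad\liminf_{N\to\infty}\frac W{W+S}\ge\frac{(1-2\varepsilon)(1-3\varepsilon)}{1+11\varepsilon/\theta}\,\frac s{4+s}.$$

For $n>2$, add $x_i^2/2$ to the potential for each $i\ge3$. These coordinates stay in equilibrium and exchange no heat. Taking $N$ large, renaming $\varepsilon$ and restoring units, we arrive at the following.

**Theorem V.1.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$ and $\theta$, with the following property. For every $K>0$ and every period $t_f$, some $K$-cycle satisfies both*
$$W\ge c_\varepsilon\,k_BT_h\min(s,s^2)\qquad\text{and}\qquad W\ge(1-\varepsilon)\frac s{4+s}\,(W+T_hS).$$

## VI. Maximal work and efficiency

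Theorems IV.1 and V.1 determine the order of $W^*$. For the cycles of Theorem V.1, the remainder in (13) is $o(W)$ as $s\to0$. They therefore also show that the constant $1/4$ is optimal.

Suppose now that each $T_i$ equals $T_h$ or $T_c$. Let $Q_h$ be the total heat drawn from the hot bath, and let $\eta=W/Q_h$. By (4),
$$W+T_hS=\frac{T_h-T_c}{T_c}\,(Q_h-W).\tag{21}$$
Substituting (21) into Theorem V.1 gives a lower bound on $\eta$. In the other direction, if $s\le1$ and $W\ge k_BT_hs^\alpha$, then (13) and (21) give
$$\big(1-Cs^{13/6-\alpha}\big)W\le\frac s4\,\frac{T_h-T_c}{T_c}\,Q_h.$$
For $\alpha>2$, fixed $\varepsilon$ and small $s$, the cycles of Theorem V.1 meet this condition on $W$. We obtain our main result.

**Theorem VI.1.** *Let $n\ge2$, $T_h>T_c>0$ and $s=Kt_f/\gamma$.*

*(i) There are constants $c,C>0$, depending only on $n$ and $T_c/T_h$, such that for all $s>0$,*
$$c\min(s,s^2)\le\frac{W^*}{k_BT_h}\le C\min(s,s^2).$$

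*(ii) Suppose there are two bath temperatures. For every $s>0$ and $\varepsilon\in(0,1)$, some $K$-cycle with $W\ge c_\varepsilon k_BT_h\min(s,s^2)$ has*
$$\eta\ge(1-\varepsilon)\,\frac{T_h-T_c}{T_h+4T_c/s}.$$

*(iii) Suppose there are two bath temperatures, and fix $2<\alpha<13/6$. Let $\eta^*$ be the supremum of $\eta$ over $K$-cycles with $W\ge k_BT_hs^\alpha$. Then*
$$\eta^*=(1+o(1))\,\frac{Kt_f}{4\gamma}\,\frac{T_h-T_c}{T_c}\qquad\text{as }s\to0.$$

## VII. Concluding remarks

When both the shape of the potential and the state are free, a bound on stiffness imposes a cost on speed that is linear in the period, both in power and in efficiency at power of maximal order. The constant $1/4$ has a mechanical meaning. A wave of stiffness $K$ and speed $c$ has wavelength $ct_f$, so it exerts a force of at most $Kct_f/4$. This force competes with the drag $\gamma c$. Theorem IV.1 shows that no other design does better at leading order.

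Our engines are nonconvex, and their size and peak force grow as $s\to0$. They establish the limits of the overdamped model and are not proposed as practical devices. Two questions remain open. The first is the best constants in Theorem VI.1(i). The second is whether $W\le\frac s4T_hS$ holds with no remainder for every $K$-cycle. If it does, then $(T_h-T_c)/(T_h+4T_c/s)$ is the exact supremum of the two-bath efficiency at every period, with no condition on the power.
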